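# THE WORST-CASE RATE OF THE FEDOROV PROCEDURE IN L-OPTIMAL DESIGN THEORY

Claude

*Autonomous unpublished manuscript*

> Let $\varepsilon_n$ be the loss of efficiency after $n$ steps of the Fedorov procedure for L-optimal designs, with $k\ge2$ parameters, a compact design space and a possibly singular optimum. For the step constant $\gamma=1$, the endpoint admitted by Tsay's convergence theorem, the largest possible value of $\limsup n\varepsilon_n^2$ is exactly $k-3/2$. For $\gamma>1$ the supremum of $\limsup n\varepsilon_n/\log n$ lies between $k-2$ and $k-1$ times $\gamma^2/(\gamma-1)$, so the logarithm cannot be removed when $k\ge3$. The bounds for $\gamma=2$ also hold for exact line search. An example with two polynomial regressors has the rate $n^{-1/2}$ for $\gamma=1$ and an open set of starting designs.

*Key words and phrases.* L-optimal design, singular design, Frank–Wolfe method, rate of convergence, lower bound.

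## 1. Introduction.

Fedorov (1972) gave an iterative procedure for L-optimal designs whose step length contains a constant $\gamma>1$. He proved convergence under conditions that include a nonsingular limit. Tsay (1977) removed this condition, allowed $\gamma=1$, and suggested that a longer step would also work. Atwood (1980) proved convergence in the singular case for a wider class of criteria and procedures.

The rates known to us are of order $1/n$ and do not cover the general singular case. Khachiyan (1996) obtained this order for D-optimality. Richtárik (2009) obtained it for a related method for c-optimality, provided a sequence generated by the method stays bounded. Ahipaşaoğlu (2015) obtained it for A-optimality with exact line search, assuming a bound on the variance function along the iterates. Lower bounds for the Frank–Wolfe method, such as those of Canon and Cullum (1968) and Halbey et al. (2026), concern smooth objectives, where the order $1/n$ is always achieved.

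We determine how far Tsay's theorem can be strengthened by a rate. For $\gamma=1$ the worst rate is $n^{-1/2}$, and we find the exact constant. By contrast, convergence in Tsay's own example with $\gamma=1$ is doubly exponential. For $\gamma>1$, and for exact line search, the worst rate with three or more parameters is $(\log n)/n$. The upper bounds use the determinant as a potential, a device familiar from D-optimality (Wynn (1970), Khachiyan (1996)). For the lower bounds the model is built while the procedure runs, in the manner of the resisting oracles of Nemirovsky and Yudin (1983).

Let $f$ be a column of $k\ge2$ continuous, linearly independent regression functions on a compact set $X$. A design is a probability measure $\xi$ on $X$, with information matrix $M(\xi)=\int ff'\,d\xi$. Let $L(D)=\operatorname{tr}AD$, where $A\neq0$ is nonnegative definite. The optimal value $L^*>0$ is the infimum of $L(M^{-1}(\xi))$ over nonsingular designs. A singular design is given the value $\lim_{h\downarrow0}L\{(M(\xi)+h\,\mathrm{Id})^{-1}\}$, and it may be the only optimal one. Section 2 contains the bounds and the constructions, and Section 3 an explicit example.

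## 2. Results.

For a nonsingular design put

$$d(x,\xi)=f'(x)M^{-1}(\xi)f(x),\qquad \phi(x,\xi)=L\{M^{-1}(\xi)f(x)f'(x)M^{-1}(\xi)\}.$$

The procedure starts from a nonsingular $\xi_0$. It selects a maximizer $x_n$ of $\phi(\cdot,\xi_n)$ and sets $\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\xi(x_n)$, where $\xi(x)$ is the unit mass at $x$. Write

$$M_n=M(\xi_n),\quad L_n=L(M_n^{-1}),\quad d_n=d(x_n,\xi_n),\quad r_n=\phi(x_n,\xi_n)/L_n,\quad q_n=1-1/r_n .$$

The step length of Fedorov and Tsay is

$$\alpha_n=\frac{q_n}{\gamma(d_n-1)},\qquad \gamma\ge1. \tag{2.1}$$

The loss of efficiency is $\varepsilon_n=1-L^*/L_n$. If it reaches zero, the procedure stops and all later losses are taken to be zero. We may disregard this case in the proofs. By a *problem* we mean a choice of $X$, $f$, $L$ and $\xi_0$.

**THEOREM.** *Let $k\ge2$.*

(a) *If $\gamma=1$, then for every problem and every choice of maximizers*

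$$\limsup n\varepsilon_n^2\le k-\tfrac32 ,$$

*and there is a problem for which equality holds.*

(b) *If $\gamma>1$, then for every problem and every choice of maximizers*

$$\limsup \frac{n\varepsilon_n}{\log n}\le (k-1)\frac{\gamma^2}{\gamma-1},$$

*and there is a problem for which the left side is at least $(k-2)\gamma^2/(\gamma-1)$.*

*In both constructed problems $X=[0,1]$, $L(D)=D_{11}$, and the maximizer $x_n$ is unique at every step.*

We need four lemmas, two for the upper bounds and two for the constructions. The letters $c$ and $K$ denote positive constants, independent of $n$, which may change from line to line. Put

$$a_n=\frac{\alpha_n}{1-\alpha_n},\quad s_n=\alpha_n(d_n-1),\quad t_n=-\sum_{p<n}\log(1-\alpha_p),\quad S_n=\sum_{p<n}\log(1+s_p).$$

Thus $e^{-t_n}$ is the weight left on $\xi_0$, and $t_{n+1}-t_n\le a_n$. For $\gamma>1$ put $\lambda=\gamma/(\gamma-1)$. The rank-one formulas for the inverse and the determinant give

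$$1-\frac{L_{n+1}}{L_n}=a_n\Big(\frac{r_n}{1+s_n}-1\Big), \tag{2.2}$$

$$S_n=(k-1)t_n+\log(\det M_n/\det M_0). \tag{2.3}$$

These identities hold for any points $x_n$ and any steps in $(0,1)$. Under (2.1) we have $s_n=q_n/\gamma$. For $\gamma=1$, (2.2) therefore becomes

$$\varepsilon_n-\varepsilon_{n+1}=(1-\varepsilon_{n+1})\,a_n\,q_n^2/(1-q_n^2). \tag{2.4}$$

**LEMMA 1.** *We have $\varepsilon_n\le q_n$, $r_n\le d_n$, $\alpha_n\le1-q_n$ and $\varepsilon_n\downarrow0$. If $\gamma>1$, then*

$$t_n\le\lambda\log(1/\varepsilon_n)+O(1). \tag{2.5}$$

*If $\gamma=1$, then uniformly in $m\le n$*

$$t_n-t_m\le 1/\varepsilon_n-1/\varepsilon_m+o(1/\varepsilon_n). \tag{2.6}$$

PROOF. The first two inequalities are standard. For nonsingular $\xi$ the Cauchy–Schwarz inequality gives

$$L_n^2\le L(M^{-1}(\xi))\int\phi(x,\xi_n)\,d\xi(x).$$

Hence $L^*\ge L_n/r_n$, that is, $\varepsilon_n\le q_n$. The matrix inequality $M_n^{-1}f(x_n)f'(x_n)M_n^{-1}\le d_nM_n^{-1}$ gives $r_n\le d_n$. It follows that $\alpha_n\le q_n/(r_n-1)=1-q_n$.

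The right side of (2.2) equals $a_nw_n/(1-w_n)$, where $w_n=q_n(\gamma-1+q_n)/\gamma$. So $\varepsilon_n$ decreases. If $\gamma>1$, then $w_n\ge\varepsilon_n/\lambda$, so $L_n-L_{n+1}\ge a_n(L_n-L^*)/\lambda$. Therefore

$$L_{n+1}-L^*\le(1-\alpha_n)^{1/\lambda}(L_n-L^*), \tag{2.7}$$

which implies (2.5). If $\gamma=1$, then (2.4) gives

$$t_{n+1}-t_n\le(1/\varepsilon_{n+1}-1/\varepsilon_n)/(1-\varepsilon_n). \tag{2.8}$$

Since $\det M_n$ is bounded above, (2.3) gives

$$n\log(1+\varepsilon_n/\gamma)\le S_n\le(k-1)t_n+O(1). \tag{2.9}$$

If $\varepsilon_n$ had a positive limit, $t_n$ would be bounded by (2.5) or (2.8), contradicting (2.9). So $\varepsilon_n\to0$, which is Tsay's theorem. Summing (2.8) now gives (2.6). ∎

When $L(D)=D_{11}$ we write $f=(u,v')'$, with $u$ scalar, and describe a nonsingular information matrix by

$$C=\int vv'\,d\xi,\qquad \beta=C^{-1}\int uv\,d\xi,\qquad I=\int(u-\beta'v)^2d\xi .$$

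Then $\det M=I\det C$, and

$$L(M^{-1})=\frac1I,\qquad \phi=\frac{(u-\beta'v)^2}{I^2},\qquad d=\frac{(u-\beta'v)^2}{I}+v'C^{-1}v. \tag{2.10}$$

So the procedure selects the point with the largest absolute residual $u-\beta'v$. Moving mass $\alpha$ to a point with residual $\rho$ produces

$$C^+=(1-\alpha)C+\alpha vv',\qquad \beta^+=\beta+\alpha\rho(C^+)^{-1}v,$$

$$I^+=(1-\alpha)I+\alpha\rho^2\{1-\alpha v'(C^+)^{-1}v\}. \tag{2.11}$$

The next lemma says that at most $k-2$ eigenvalues of $M_n$ can be much smaller than a fixed power of $\varepsilon_n$.

**LEMMA 2.** *We have $\det M_n\ge c\,\varepsilon_n^3e^{-(k-2)t_n}$.*

PROOF. Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $M_n$. Since $M_n\ge e^{-t_n}M_0$, it is enough to prove $\mu_1\mu_2\ge c\varepsilon_n^3$. If $A$ has rank at least two, then $L_0\ge\operatorname{tr}AM_n^{-1}\ge c/\mu_2$, and we are done.

If $A$ has rank one, a linear change of parameters makes $L(D)=D_{11}$ and $L^*=1$. Then $\varepsilon_n=1-I_n$. Let $(u_n,v_n)$ be the selected regression vector and $\rho_n=\max_X|u-\beta_n'v|$. The inequality $q_n\ge\varepsilon_n$ says that $\rho_n\ge1$. By linear independence, $|\beta_n|\le B\rho_n$ for a constant $B$. Hence

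$$|u_n|\ge\rho_n(1-B|v_n|), \tag{2.12}$$

and in particular $1-u_n^2\le2B|v_n|$.

Put $V_n=\operatorname{tr}C_n$. The design $\xi_n$ consists of $e^{-t_n}\xi_0$ and masses at selected points, and $e^{-t_n}\le V_n/V_0$. Thus

$$\varepsilon_n=\int(1-u^2)\,d\xi_n+\beta_n'C_n\beta_n\le V_n/V_0+2BV_n^{1/2}+B^2\rho_n^2V_n .$$

If $\rho_n\le2\max_X|u|$, this gives $V_n\ge c\varepsilon_n^2$, and so $V_{n+1}\ge(1-\alpha_n)V_n\ge c\varepsilon_n^3$. Otherwise (2.12) gives $|v_n|\ge1/(2B)$, and so $V_{n+1}\ge\min\{V_n,1/(4B^2)\}$. By induction, $V_n\ge c\varepsilon_n^3$ for all $n$.

Finally, the principal $2\times2$ minor of $M_n$ belonging to $u$ and the $i$th component of $v$ is at least $I_n(C_n)_{ii}$ and at most $\mu_1\mu_2$. Taking the largest $(C_n)_{ii}$ proves the lemma. ∎

For the constructions we prescribe a path for $\beta_n$ and supply regression vectors that force the procedure along it. One coordinate of $\beta_n$ oscillates for a long time, while the information on the other $k-2$ decays. The procedure is then made to rebuild that information, with almost no gain in the criterion.

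Let $Y(q,z)$ be the larger root $y$ of

$$(\gamma+q)y^2-y+z\,\frac{\gamma-1+q}{1-q}=0. \tag{2.13}$$

The quadratic formula shows that $Y$ is continuously differentiable on $[0,\delta]^2$ for small $\delta\in(0,\frac12)$, and that $Y\le1/(\gamma+q)$ there. It also gives

$$Y(0,0)=\frac1\gamma,\qquad Y\ge\frac1{2\gamma},\qquad 1-Y\ge c(\gamma-1+q),$$

$$|\partial Y/\partial q|\le K,\qquad|\partial Y/\partial z|\le K(\gamma-1+q). \tag{2.14}$$

A *state* is a triple $(I,\beta,C)$ with $0<I<1$ and $C=\operatorname{diag}(C_1,\dots,C_{k-1})$ positive definite. In the constructions $\varepsilon$ means $1-I$. We shall check at the end that $L^*=1$.

A *move* is specified by a coordinate $i$, a sign $\pm$, a length $J>0$ and a height $\rho\ge1$. Put

$$q=1-\frac I{\rho^2},\qquad z=\frac{C_iJ^2}{\rho^2q},\qquad y=Y(q,z),\qquad g=\frac{\rho qy}J,$$

where we require $(q,z)\in(0,\delta)^2$. We call $g$ the *slope*. The regression vector of the move is $u=\rho\pm g\beta_i$, $v=\pm ge_i$, where $e_i$ is the $i$th unit vector. Its residual at $b\in\mathbb R^{k-1}$ is

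$$\ell(b)=u-b'v=\rho\mp g(b_i-\beta_i).$$

Write $\zeta=C_iJ^2/\varepsilon$, so that $(q,z)=(\varepsilon,\zeta)$ when $\rho=1$.

**LEMMA 3.** *The step (2.1) toward the regression vector of a move gives*

$$a=\frac z{y(1-qy)},\qquad\beta^+=\beta\pm Je_i,\qquad I^+=(1-\alpha)I+\alpha\rho^2(1-qy). \tag{2.15}$$

*Suppose that $\delta$ is small enough and $\rho=1$. Then $\varepsilon^+=1-I^+$ and $\zeta^+=C_i^+J^2/\varepsilon^+$ satisfy*

$$(\varepsilon^+,\zeta^+)\in(0,\delta)^2,\qquad(1-4\gamma\zeta)\varepsilon<\varepsilon^+<\varepsilon,\qquad \zeta^+<\frac{\zeta}{1-\varepsilon Y(\varepsilon,\zeta)}, \tag{2.16}$$

$$\varepsilon^+Y(\varepsilon^+,\zeta^+)<\varepsilon Y(\varepsilon,\zeta). \tag{2.17}$$

PROOF. We have $g^2/C_i=qy^2/z$, so $d-1=q/(1-q)+qy^2/z$ by (2.10). Now (2.1) and (2.13) give

$$\frac1a=\frac{\gamma-1+q}{1-q}+\frac{\gamma y^2}z=\frac{y(1-qy)}z .$$

Hence $\alpha g^2/C_i^+=qy$, and (2.15) follows from (2.11).

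If $\rho=1$, then

$$\varepsilon^+=(1-\alpha+\alpha y)\varepsilon,\qquad \zeta^+=\frac{(1-\alpha)\zeta+\alpha y\cdot\varepsilon y}{1-\alpha+\alpha y}.$$

Here $0<y<1$ and $\alpha<a\le4\gamma\zeta$. The number $\zeta^+$ is a weighted mean of $\zeta$ and $\varepsilon y$, and $\zeta^+<\zeta+a\varepsilon y^2=\zeta/(1-\varepsilon y)$. This proves (2.16).

The weight on $\varepsilon y$ is at most $\alpha$, so $|\zeta^+-\zeta|\le\alpha\delta$. Also $\varepsilon-\varepsilon^+\ge c\alpha\varepsilon(\gamma-1+\varepsilon)$. By (2.14),

$$\varepsilon^+|Y(\varepsilon^+,\zeta^+)-y|\le K\varepsilon\{\varepsilon-\varepsilon^++(\gamma-1+\varepsilon)\alpha\delta\}\le K\delta(\varepsilon-\varepsilon^+),$$

with constants that remain valid when $\delta$ is decreased. Thus

$$\varepsilon^+Y(\varepsilon^+,\zeta^+)-\varepsilon y\le(K\delta-y)(\varepsilon-\varepsilon^+),$$

which is negative for small $\delta$. ∎

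Fix such a $\delta$. We shall make moves numbered $n=0,1,\dots$, starting from $\beta_0=0$, with heights $\rho_n=1+\kappa_n>1$ and with $J_n>\kappa_n/g_n$. They will obey the following rule.

(N) In each coordinate the signs alternate, beginning with $+$, and the first length is at most 1. After move $p$, the next move in the same coordinate has length at most $J_p-\kappa_p/g_p$.

Under (N), the intervals traversed in each coordinate are nested. Moreover, after move $p$ its coordinate always remains at least $\kappa_p/g_p$ beyond its value at time $p$, in the direction of that move. Hence

$$\beta_n\in[0,1]^{k-1},\qquad \ell_p(\beta_n)\le1\quad(p<n). \tag{2.18}$$

A *run* is a sequence of consecutive moves $n=m,m+1,\dots$ in one coordinate $i$, with alternating signs and with $J_{n+1}=J_n-\kappa_n/g_n$. Within a run put $\zeta_n=C_{n,i}J_n^2/\varepsilon_n$.

**LEMMA 4.** *Suppose that the moves before time $m$ obey (N). Let a coordinate $i$, a sign and a length $J_m$ be allowed by (N), with $(\varepsilon_m,\zeta_m)\in(0,\delta)^2$. Suppose that $\varepsilon_m/J_m\le\sigma\le1$, where $\sigma\le\kappa_p$ for every $p<m$ with $\beta_{p,i}\ne\beta_{m,i}$.*

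*Then there is an infinite run starting with these data in which every transition $(\varepsilon_n,\zeta_n)\to(\varepsilon_{n+1},\zeta_{n+1})$ satisfies (2.16), every slope is less than $\sigma$, and*

$$\ell_n(\beta_p)<\rho_p\qquad(0\le p<n). \tag{2.19}$$

*Along this run $\varepsilon_n\to0$ and $g_n\to0$, and*

$$t_n\sim\lambda\log(1/\varepsilon_n)\quad(\gamma>1);\qquad\quad t_n\sim1/\varepsilon_n,\quad n\varepsilon_n^2\to\tfrac12\quad(\gamma=1). \tag{2.20}$$

PROOF. We choose $\kappa_n\in(0,\varepsilon_n/(n+1))$ successively. Besides (2.16) and (2.19), we require

$$J_{n+1}>J_m/2,\qquad \varepsilon_{n+1}Y(\varepsilon_{n+1},\zeta_{n+1})/J_{n+1}<g_n<g_{n-1}, \tag{2.21}$$

where $g_{n-1}$ is replaced by $\sigma$ when $n=m$. All these conditions are strict inequalities between continuous functions of $\kappa_n$. It suffices to verify them at $\kappa_n=0$.

At $\kappa_n=0$ we have $J_{n+1}=J_n$ and $g_n=\varepsilon_nY(\varepsilon_n,\zeta_n)/J_n$. The upper bound on $g_n$ follows from (2.21) at the previous step, or from $Y<1$ if $n=m$. Lemma 3 gives the lower bound on $g_n$, and it gives (2.16).

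To verify (2.19), first let $n$ be $m$ or $m+1$. If $\beta_{p,i}=\beta_{m,i}$, then $\ell_n(\beta_p)\le1<\rho_p$. Otherwise $\ell_n(\beta_p)\le1+g_n<1+\sigma\le\rho_p$.

Now let $n\ge m+2$. The recursion for the lengths gives $\ell_{n-2}(\beta_n)=1$, and moves $n$ and $n-2$ have the same sign. So at $\kappa_n=0$,

$$\ell_n-1=(g_n/g_{n-2})(\ell_{n-2}-1).$$

By induction and (2.18), $\ell_{n-2}(\beta_p)-1\le\kappa_p$ for every $p<n$. Since $g_n<g_{n-2}$ and $\kappa_p>0$, (2.19) follows. The run therefore exists.

We turn to its asymptotic behavior. Since $\kappa_n=o(\varepsilon_n)$ and $J_m/2<J_n\le J_m$, we have

$$q_n\sim\varepsilon_n,\qquad g_n\asymp\varepsilon_n,\qquad\alpha_n\asymp z_n\asymp C_{n,i}/\varepsilon_n ,$$

where $\asymp$ means that the ratio stays between positive constants. If $\sum\alpha_n$ were finite, then $C_{n,i}$, and hence $\alpha_n$, would be bounded away from zero. So $\sum\alpha_n=\infty$. By (2.15),

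$$\varepsilon_{n+1}=(1-\alpha_n)\varepsilon_n+\alpha_nH_n,\qquad H_n=1-\rho_n^2(1-q_ny_n)=\varepsilon_n(y_n+o(1)). \tag{2.22}$$

If $\gamma>1$, then $1-y_n\ge c$, and (2.22) gives $\varepsilon_n\to0$. If $\gamma=1$, the identity (2.4) gives the same conclusion.

For large $n$, the ratio $C_{n+1,i}/\varepsilon_{n+1}$ is a weighted mean of $C_{n,i}/\varepsilon_n$ and $g_n^2/H_n=O(\varepsilon_n)$. The weight on the latter is $\alpha_nH_n/\varepsilon_{n+1}\ge c\alpha_n$. Therefore $C_{n,i}/\varepsilon_n\to0$, and so $\alpha_n\to0$ and $y_n\to1/\gamma$. Now (2.22) and (2.4) give, respectively,

$$\lambda\log(\varepsilon_n/\varepsilon_{n+1})\sim t_{n+1}-t_n\quad(\gamma>1),\qquad 1/\varepsilon_{n+1}-1/\varepsilon_n\sim t_{n+1}-t_n\quad(\gamma=1).$$

Summation proves the statements about $t_n$.

Finally let $\gamma=1$. During the run the other diagonal entries of $C_n$ are constant multiples of $e^{-t_n}$. So (2.3) gives $S_n=t_n+\log C_{n,i}+O(1)$. Since $C_{n,i}$ is a weighted mean of $C_{m,i},g_m^2,\dots,g_{n-1}^2$, we have $c\varepsilon_n^2\le C_{n,i}\le K$. Thus $S_n\sim1/\varepsilon_n$. Also $S_{n+1}-S_n\sim\varepsilon_n$, so $S_{n+1}^2-S_n^2\to2$. It follows that $n\varepsilon_n^2\to\frac12$. ∎

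**PROOF OF THEOREM.** *Upper bounds.* If $\gamma>1$, then (2.5) and (2.9) give

$$n\varepsilon_n\le(1+o(1))(k-1)\gamma\lambda\log(1/\varepsilon_n).$$

For each $n$, either $\log(1/\varepsilon_n)\le\log n$ or $n\varepsilon_n<1$. This proves the bound in (b).

Let $\gamma=1$ and $R=1/\varepsilon_n$. By Lemma 2 and (2.3), $S_m\ge t_m-3\log R-O(1)$ for $m\le n$. Together with (2.9) and (2.6), this gives, uniformly in $m\le n$,

$$S_n-S_m\le(k-2)t_n+(t_n-t_m)+o(R)\le(k-1)R-1/\varepsilon_m+o(R).$$

For $0<h<R$ let $m(h)$ be the first index $m$ with $1/\varepsilon_m>h$. Since $q_p\ge\varepsilon_p$ and $\varepsilon_p\downarrow 0$,

$$n-o(n)\le\sum_{p<n}\frac{\log(1+q_p)}{\varepsilon_p}=\int_0^R(S_n-S_{m(h)})\,dh\le\int_0^R\{(k-1)R-h\}\,dh+o(R^2).$$

The last integral is $(k-\frac32)R^2$. This proves the bound in (a).

*The sequence of moves.* Put $\varepsilon_0=\delta/2$. Let the initial design have mass $1-\varepsilon_0$ at $(u,v)=(1,0)$ and mass $\varepsilon_0/(k-1)$ at each $(0,e_i)$. Then $\beta_0=0$ and $I_0=1-\varepsilon_0$. Lemma 4 provides a run in coordinate 1 with $J_0=\delta$ and $\sigma=1$. If $k=2$, we let it continue forever, and (2.20) gives the required behavior.

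If $k\ge3$, we proceed in stages $j=1,2,\dots$. At the beginning of stage $j$ a run is in progress, which started at some time $T'$. Put $\theta=1/(j+1)$, and choose $\sigma\in(0,\theta]$ with $\sigma\le\kappa_p$ for all $p<T'$. Continue the run until a large time $T$, and write

$$\varepsilon=\varepsilon_T,\qquad t=t_T,\qquad N=\lfloor(1-\theta)\gamma t/\varepsilon\rfloor .$$

Then make a run of $N$ moves in each of the other $k-2$ coordinates in turn. A run starting at time $m$ is given the initial length $J_m=\varepsilon_m/\sigma$. The stage ends at time $n_j=T+(k-2)N$, and its last run continues into stage $j+1$.

We check that Lemma 4 applies to these runs when $T$ is large. The coordinate $i$ in question has not moved between times $T'$ and $m$, so the condition on $\sigma$ holds. Since $J_m\le\varepsilon/\sigma\to0$ as $T\to\infty$, rule (N) holds. Moreover,

$$\zeta_m=C_{m,i}\,\varepsilon_m/\sigma^2\le B\varepsilon e^{-t},$$

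with $B$ independent of $T$. In particular $\zeta_m<\delta$.

For large $T$, as long as $\zeta_n\le\varepsilon$, (2.16) and $Y(0,0)=1/\gamma$ give $\zeta_{n+1}\le\zeta_ne^{(1+\theta)\varepsilon/\gamma}$. By induction, throughout the $N$ moves of each run,

$$\zeta_n\le B\varepsilon e^{-t+(1-\theta^2)t}=B\varepsilon e^{-\theta^2t}\le\varepsilon .$$

Using (2.16) again,

$$1\ge\varepsilon_{n_j}/\varepsilon\ge1-4\gamma(k-2)NB\varepsilon e^{-\theta^2t}\ge1-4\gamma^2kB\,te^{-\theta^2t}.$$

The right side tends to 1 as $T\to\infty$. So these $(k-2)N$ moves leave the loss asymptotically unchanged.

Keep $j$ fixed and let $T\to\infty$. If $\gamma=1$, then (2.20) gives

$$n_j\varepsilon_{n_j}^2\to\tfrac12+(k-2)(1-\theta).$$

If $\gamma>1$, it gives $n_j\varepsilon_{n_j}\ge(Q-o(1))\log(1/\varepsilon_{n_j})$, where $Q=(k-2)(1-\theta)\gamma\lambda$. Since $n_j\varepsilon_{n_j}\to\infty$ and $\log n_j=\log(n_j\varepsilon_{n_j})+\log(1/\varepsilon_{n_j})$, it follows that

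$$n_j\varepsilon_{n_j}/\log n_j\ge Q-o(1).$$

Choose $T$ so large that the error in the relevant estimate is less than $1/j$, and go on to stage $j+1$. Along the times $n_j$, the resulting sequence has the lower bounds claimed in (a) and (b).

*The model.* Let $F_n$ be the regression vector of move $n$. Since $\rho_n\to1$, $g_n\to0$ and $\beta_n$ is bounded, $F_n\to(1,0)$. Assign the values

$$(0,e_1),\dots,(0,e_{k-1}),F_0,F_1,\dots$$

to $f(1),f(\frac12),f(\frac13),\dots$, interpolate linearly, and put $f(0)=(1,0)$. Then $f$ is continuous on $[0,1]$, and its components are linearly independent.

At $\beta_n$ the vector $F_n$ has residual $\rho_n>1$. Every other $F_p$ has residual less than $\rho_n$, by (2.18) and (2.19), and this residual is positive because $g_p<1$. The vectors $(1,0)$ and $(0,e_i)$ have residuals in $[-1,1]$. The residual is linear between the nodes, so the node carrying $F_n$ is the unique maximizer of its absolute value. By induction, the procedure makes exactly the moves we constructed.

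Lastly, $L^*\le\lim L_n=1$, while $L^*\ge L_n/r_n=\rho_n^{-2}\to1$. So $L^*=1$, and $1-I_n$ is indeed the loss of efficiency. ∎

**REMARK.** In (b) the logarithm can appear only along subsequences. If $\varepsilon_n\ge Q/n$ for all large $n$, then $S_n\ge(Q/\gamma-o(1))\log n$, whereas (2.5) and (2.9) give $S_n\le(k-1)\lambda\log n+O(1)$. Thus every problem satisfies

$$\liminf n\varepsilon_n\le(k-1)\gamma^2/(\gamma-1).$$

We have not found the exact constant in (b), and its lower bound says nothing when $k=2$. The constructions use infinitely many design points, so they do not settle sharpness on a fixed finite $X$.

Part (b) extends to two other step rules. The first is the longer step proposed in formula (2.8) of Tsay (1977).

**COROLLARY.** *Part (b) of the theorem remains true for the step*

$$\alpha_n=\frac{r_n-1}{\gamma(d_n-1)},\qquad\gamma>1. \tag{2.23}$$

*It also holds, with $\gamma=2$ in the bounds, when $\alpha_n$ minimizes $L_{n+1}$ over $[0,1]$. Thus for exact line search the supremum of $\limsup n\varepsilon_n/\log n$ over all problems lies between $4(k-2)$ and $4(k-1)$.*

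PROOF. The upper bound used the step rule only through (2.7) and $s_n\ge q_n/\gamma$. We drop the index $n$. Under (2.23), $\alpha\le1/\gamma$ and $s=(r-1)/\gamma\ge q/\gamma$. The right side of (2.2) is

$$a(\gamma-1)(r-1)/(\gamma+r-1)\ge aq/\lambda,$$

which gives (2.7).

For line search put $G=L_{n+1}/L_n$. By (2.2),

$$G=\frac{1}{1-\alpha}\Big(1-\frac{\alpha r}{1+\alpha(d-1)}\Big).$$

If $d=r$, this decreases to $1/r$ as $\alpha\to1$, so the next design is optimal. If $d>r$, the minimum is interior, and differentiation gives $G=r/(1+s)^2$ there. As $G\le1$, we obtain $s\ge\sqrt r-1\ge q/2$. Since $rG\ge1$, (2.2) gives

$$1-G=a(\sqrt{rG}-1)\ge\frac a2\Big(1-\frac1{rG}\Big)\ge\frac a2\{q-(1-G)\}.$$

Thus $1-G\ge aq/(2+a)$, and

$$\frac{L_{n+1}-L^*}{L_n-L^*}\le\frac2{2+a}\le(1-\alpha)^{1/2}.$$

This is (2.7) with $\lambda=2$.

For $\gamma>1$ the construction used the step rule only through (2.14) and (2.15). Under (2.23), the calculation in Lemma 3 gives (2.15) when (2.13) is replaced by

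$$\{\gamma-(\gamma-1)q\}y^2-y+(\gamma-1)z=0 .$$

For line search, an interior step is optimal exactly when $\phi(x_n,\xi_{n+1})=L_{n+1}$. For the step $a=z/\{y(1-qy)\}$ this condition reads $\rho^2(1-qy)^2=I^+$, which reduces to

$$qy^2-2y+1=z .$$

Near the origin each equation has a smooth root $Y(q,z)$, with $Y(0,0)=1/\gamma$ in the first case and $Y(0,0)=\frac12$ in the second. These values lie in $(0,1)$, so (2.14) holds for small $\delta$. The construction then applies unchanged. ∎

## 3. Example.

The extremal models of Section 2 are tuned to one trajectory. For $\gamma=1$ the order $n^{-1/2}$ needs no such tuning. Consider the mean response

$$\theta_1(1-x^4/4)+\theta_2x,\qquad -1\le x\le1,$$

with $L(D)=D_{11}$ and $\gamma=1$. Since $I\le\int u^2d\xi\le1$, we have $L^*=1$, and the only optimal design is the singular design $\xi(0)$. Let $\xi_0$ put masses $(1\pm h^4)/2$ at $\pm h$. We show that, for all sufficiently small $h>0$,

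$$\varepsilon_n\sim(128\,n)^{-1/2}, \tag{3.1}$$

and that the same holds for every starting design whose information matrix is sufficiently close to $M(\xi_0)$.

If $|\beta_n|<1$, the absolute residual $|1-x^4/4-\beta_nx|$ has the unique maximizer $x_n=-\beta_n^{1/3}$, with value $\rho_n=1+3x_n^4/4$. Define

$$\eta_n=|x_n|/(2\varepsilon_n)^{1/4},\qquad\omega_n=C_n/(2\varepsilon_n)^{1/2}.$$

Suppose that $(\eta_n,\omega_n)$ lies in the rectangle $W=[\frac34,\frac43]\times[\frac12,2]$ and that $\varepsilon_n$ is small. Then (2.1), (2.4) and (2.10) give, each up to a factor $1+O(\varepsilon_n)$ uniform on $W$,

$$q_n\approx(1+3\eta_n^4)\varepsilon_n,\qquad\alpha_n\approx q_n\omega_n/\eta_n^2,\qquad\varepsilon_n-\varepsilon_{n+1}\approx\alpha_nq_n^2 . \tag{3.2}$$

By (2.11),

$$\beta_{n+1}=-x_n^3+\frac{q_n}{x_n}(1+O(\varepsilon_n))=\frac{\varepsilon_n}{x_n}(1+\eta_n^4+O(\varepsilon_n)).$$

Consequently, with $\Psi(\eta)=\{(1+\eta^4)/(2\eta)\}^{1/3}$,

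$$\eta_{n+1}=\Psi(\eta_n)+O(\varepsilon_n),\qquad \omega_{n+1}=(1-\alpha_n)\omega_n+\alpha_n(\eta_n^2+O(\varepsilon_n)). \tag{3.3}$$

On $[\frac34,\frac43]$ we have $0.95<\Psi<1.17$ and $\frac12<\eta^2<2$. So if the sequence starts in $W$ with $\varepsilon_0$ small enough, it stays in $W$. On the same interval

$$\Big|\frac{d\Psi}{d\eta}\Big|=\frac{|3\eta^2-\eta^{-2}|}{6\Psi^2}<0.9,$$

and $\Psi(1)=1$. Since $\varepsilon_n\to0$, (3.3) gives $\eta_n\to1$. By (3.2), $1/\varepsilon_{n+1}-1/\varepsilon_n=O(\alpha_n)$, so $\sum\alpha_n=\infty$, and (3.3) gives $\omega_n\to1$. Now (3.2) yields $\varepsilon_n-\varepsilon_{n+1}\sim64\varepsilon_n^3$. Hence $\varepsilon_{n+1}^{-2}-\varepsilon_n^{-2}\to128$, which gives (3.1).

For the stated starting design,

$$C_0=h^2,\qquad\beta_0=h^3(1-h^4/4),\qquad I_0=(1-h^4/4)^2(1-h^8).$$

As $h\to0$ we have $\varepsilon_0\sim h^4/2$ and $(\eta_0,\omega_0)\to(1,1)$, an interior point of $W$. The claim follows, both for $\xi_0$ and for nearby designs. For the same model and starting designs, every fixed $\gamma>1$ gives $\varepsilon_n=O((\log n)/n)$ by the theorem.
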